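# On Optimal Approximations of Constrained Input Selections with Tractable Reachability for Fixed and Switched Linear Structured Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting given inputs at minimum cost to ensure structural controllability involves a reachability condition and a matching condition. This paper determines how well the problem can be approximated when reachability alone is easy. Suppose the incidence matrix between the source strongly connected components (SCCs) and the inputs is ideal, so that reachability is solved exactly by linear programming (LP). We prove that the factor $2$, obtained by treating the two conditions separately, is NP-hard to improve, even for unit costs. If in addition at most $f\ge2$ inputs connect with each source-SCC, we obtain the factor $2-1/f$. This equals the worst-case integrality gap of the natural LP and is optimal under the Unique Games Conjecture. The same rounding gives the factor $f$ for every incidence matrix, with no perfect matching assumption. For switched systems whose inputs are hierarchical within each of $p$ modes, we determine the worst-case gap for every $p$. It is $e/(e-1)$ for $p=1$ and $1+1/(2\sqrt e-2)\approx1.7707$ for $p=2$, although both cases are totally unimodular. For $0/1$ transposes of network matrices, the worst-case gap lies between $1.770$ and $1.968$.

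**Keywords:** Structural controllability, input selection, switched system, integrality gap, hardness of approximation

## 1. Introduction

Choosing actuators from a given library is a basic step in the design of large networked systems. If only the zero pattern of the dynamics is known, the natural requirement is structural controllability [1]. It consists of two conditions: every source-SCC must be reached by a selected input, and the states must be saturated by a matching.

The resulting selection problem is NP-hard, because the first condition encodes set cover [2]. It is polynomially solvable for dedicated inputs [3]. In general, a flow-based algorithm achieves the factor $\Delta+1$, where $\Delta$ is the largest number of source-SCCs that one input connects with [4]. Set cover techniques give a logarithmic factor [5].

Zhang, Xia, Liu and Sun [6] asked what happens on classes of systems for which reachability is tractable. They formulated an LP-relaxation and proved it exact when no input connects with two source-SCCs, and under a signing condition related to total unimodularity (TU). They also obtained an $f$-approximation when the state bipartite graph has a perfect matching, and left the general case open.

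**Main contributions:** We answer the question of [6] with matching upper and lower bounds.

- For ideal incidence matrices, the best polynomial-time factor is exactly $2$ unless P = NP (Theorem 4).
- For ideal matrices with at most $f\ge2$ ones per row, it is exactly $2-1/f$ if the Unique Games Conjecture holds and P ≠ NP. The same algorithm gives the factor $f$ without ideality (Corollary 1 and Theorem 5).
- We bound the integrality gap in terms of $f$ and the number $\omega$ of chains of nested inputs at a source-SCC. The bound is attained by ideal matrices whenever $\omega$ divides $f$ (Theorems 1 and 2).
- For $0/1$ transposes of network matrices, which form a basic TU family, the factor $2$ can be beaten (Theorem 3). For switched systems with hierarchical modes, we find the exact worst-case gap (Theorem 6).

Example 1 shows that the two definitions of restricted TU in [6] are not equivalent, and that one of them does not imply exactness. We do not determine the worst-case gap over all TU matrices. Our results place it between $1.770$ and $2$.

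Several ingredients are borrowed. We use swap rounding [7], and our exponential weighting resembles that of randomized ski rental [8]. Sibling groups together with root-to-leaf paths form Hoffman's example in discrepancy theory, and a gap of at least $e/(e-1)$ is known for a different tree covering problem [9]. Theorem 4 combines the gadget of [10] with a recursion in the spirit of [11]. Theorem 5 follows the long-code method of [12, 13]. Correlated thresholds, used in Theorem 6, come from covering in partite hypergraphs [14].

Sections 2–4 give the problems, preliminaries and the LP. Section 5 presents the rounding guarantees and Section 6 the hardness results. Switched systems are treated in Section 7, followed by examples and conclusions. Throughout, $c(J)=\sum_{j\in J}c_j$ and $[m]=\{1,\dots,m\}$.

## 2. Problem formulations

Let $A\in\{0,*\}^{n\times n}$ and $B\in\{0,*\}^{n\times m}$ be the patterns of $\dot x=\tilde Ax+\tilde Bu$. The pair is *structurally controllable* if it has a controllable realization. Input $j$ has a rational cost $c_j\ge0$, and $B(J)$ denotes the columns of $B$ indexed by $J$. As in [6], consider

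$$\min_{J\subseteq[m]}c(J)\quad\text{s.t. }(A,B(J))\text{ is structurally controllable}.\tag{$\mathcal P_1$}$$

Its optimum is denoted by $c^\star$. Problem $\mathcal P_2$ adds the constraint $|J|\le k$.

A switched system has modes $(A_1,B_1),\dots,(A_p,B_p)$, and the switching signal is chosen by the controller. Problem $\mathcal P_4$, in the numbering of [6], asks for a minimum cost set of columns of $[B_1,\dots,B_p]$ that keeps it structurally controllable.

**Assumption 1.** The system is structurally controllable when all inputs are selected.

## 3. Preliminaries

The state digraph has an edge $x_j\to x_i$ when $A_{ij}\ne0$. A *source-SCC* is an SCC that no edge enters. The incidence matrix $w\in\{0,1\}^{r\times m}$ has $w_{ij}=1$ if input $j$ actuates a state of the $i$th source-SCC. We identify row $i$ with $N_i=\{j:w_{ij}=1\}$.

A set of inputs is a *cover* if it meets every $N_i$. A set $J$ is *spanning* if the bipartite graph of nonzero entries of $[A,B(J)]$ has a matching that saturates the $n$ rows.

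**Lemma 1** ([1]). *$(A,B(J))$ is structurally controllable if and only if $J$ is a spanning cover.*

The spanning sets are those of a matroid $\mathcal M$ on $[m]$, namely the transversal matroid of $[A,B]$ with the columns of $A$ contracted. Let $c_{\rm mat}$ be the minimum cost of a base of $\mathcal M$.

Let $\alpha(w)$ be the least number such that, for every $c\ge0$, some cover costs at most
$$\alpha(w)\min\{c^{\intercal}z:\ wz\ge1,\ z\ge0\}.$$
The matrix is *ideal* if $\alpha(w)=1$. A minimum cost cover is then found by LP. Every TU matrix $w$ is ideal [15]. For ideal $w$, the union of a cheapest cover and a cheapest base is a $2$-approximation for $\mathcal P_1$.

Given matrices on disjoint sets of inputs, their *sum* has the rows of all of them. The rows of their *product* are the unions of one row from each. A set covers a sum if and only if it covers all terms, and covers a product if and only if it covers some factor.

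**Lemma 2.** *Sums and products of ideal matrices are ideal.*

**Proof.** For a sum, both the integral and the fractional optima add. Consider a product whose factors have optima $v_k$, and a fractional cover $z$. Let $\mu_k$ be the least $z$-weight of a row of factor $k$. Then $\sum_k\mu_k\ge1$, so $c^\intercal z\ge\sum_k\mu_kv_k\ge\min_kv_k$. The last quantity is the integral optimum. $\square$

## 4. LP formulation of $\mathcal P_1$

The relaxation $\mathcal P_1^{\rm LP}$ of [6] minimizes $c^\intercal t$ over $t\in[0,1]^m$ and a fractional matching $y$ of $[A,B]$. It requires that $wt\ge1$, that $y$ saturates all rows, and that $y$ loads input $j$ by at most $t_j$. Its optimum $c_{\rm LP}$ satisfies $c_{\rm mat}\le c_{\rm LP}\le c^\star$. The *integrality gap* is $c^\star/c_{\rm LP}$.

From now on, $t$ is an optimal LP solution. Since $y$ is a convex combination of saturating matchings, $t$ dominates a convex combination $b$ of bases of $\mathcal M$.

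**Lemma 3.** *For each input $j$, let $D_j$ be a set of inputs whose columns in $w$ are entrywise at least column $j$. Put $q_j=\prod_{l\in D_j}(1-t_l)$. From any cover $T$, one can sample in polynomial time a feasible selection of expected cost at most*
$$c_{\rm LP}+\sum_{j\in T}c_jq_j.\tag{1}$$

**Proof.** Swap rounding [7] produces a random base with marginals $b$ that misses any given set $S$ with probability at most $\prod_{j\in S}(1-b_j)$. Add each $j$ with $b_j<1$ independently with probability $(t_j-b_j)/(1-b_j)$. The resulting spanning set $R$ has marginals $t$ and misses $D_j$ with probability at most $q_j$.

Output $R\cup\{j\in T:R\cap D_j=\emptyset\}$. If $j\in T$ is omitted, then $R$ already meets every row containing $j$. The output is therefore a spanning cover, and (1) follows. $\square$

Our lower bounds use the following construction.

**Lemma 4.** *Let $w$ have at least one row and no zero row. Let $G_1,G_2,\dots$ be disjoint groups of inputs with integer quotas $1\le b_l\le|G_l|$. One can construct in polynomial time a system with incidence matrix $w$ in which $J$ is spanning if and only if $|J\cap G_l|\ge b_l$ for all $l$. Every $t\in[0,1]^m$ with $wt\ge1$ and $t(G_l)\ge b_l$ extends to a feasible point of its LP.*

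**Proof.** For each row $i$, create a state $s_i$ with a self-loop, actuated by $N_i$. Add unactuated states $h,h'$ with edges $s_1\to h$, $h\to h'$ and $h'\to h$. For each group, add $b_l$ states that are actuated by all of $G_l$ and receive an edge from $h$.

The source-SCCs are exactly the singletons $\{s_i\}$. The row of $h'$ can only be matched to the column of $h$, so the group states must be matched to distinct inputs. The other states are matched along their cycles. For the LP, give weight $t_j/t(G_l)$ to the edge from $j\in G_l$ to each state of that group. $\square$

## 5. Guarantees via LP-rounding

### 5.1. A tight bound

**Definition 1.** A *chain* is a set of inputs whose columns in $w$ are pairwise comparable entrywise. For $f\ge2$ and $1\le\omega\le f$, the matrix has *type* $(\omega,f)$ if every $N_i$ has at most $f$ elements and can be partitioned into at most $\omega$ chains. Put
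$$\beta(\omega,f)=\frac1{\omega\big((1-1/f)^{-f/\omega}-1\big)}<\frac1{\omega(e^{1/\omega}-1)}.\tag{2}$$

Chains occur, for instance, when global, regional and local actuators reach nested collections of source-SCCs.

**Theorem 1.** *If $w$ has type $(\omega,f)$, then*
$$c^\star\le\big(1+\alpha(w)\beta(\omega,f)\big)c_{\rm LP}.$$
*Given a polynomial-time algorithm that finds covers within a factor $\alpha$ of the fractional covering optimum, one can sample in polynomial time a feasible selection of expected cost at most $(1+\alpha\beta(\omega,f))c_{\rm LP}$.*

**Corollary 1.** *Suppose $|N_i|\le f$ for all $i$, where $f\ge2$. A deterministic polynomial-time algorithm finds a feasible selection of cost at most $fc_{\rm LP}$. If $w$ is ideal, the cost can be made at most $(2-1/f)c_{\rm LP}$.*

**Theorem 2.** *If $f\ge2$ and $\omega$ divides $f$, some system with an ideal matrix of type $(\omega,f)$ has integrality gap exactly $1+\beta(\omega,f)$. For $\omega\le2$, this matrix is TU.*

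### 5.2. Analysis

**Proof of Theorem 1.** Order the inputs by entrywise comparison of columns, breaking ties between equal columns by index. Let $D_j$ consist of $j$ and all inputs above it. Write $\beta=\beta(\omega,f)$ and define
$$z_j=\min\{1,\beta t_j/q_j\},$$
with $z_j=1$ if $q_j=0$. We claim that $wz\ge1$.

It suffices to consider a row $N_i$ in which every $z_j<1$. Partition it into chains $C_1,\dots,C_\omega$, some possibly empty. List one chain from the top as $j_1,j_2,\dots$, and put $P_a=\prod_{l\le a}(1-t_{j_l})$. Since $0<q_{j_a}\le P_a$,
$$\frac{t_{j_a}}{q_{j_a}}\ge\frac{t_{j_a}}{P_a}=\frac1{P_a}-\frac1{P_{a-1}}.$$
Summing and applying the arithmetic–geometric mean inequality gives
$$\sum_{j\in N_i}\frac{t_j}{q_j}\ge\sum_{k=1}^{\omega}\Big(\prod_{j\in C_k}(1-t_j)^{-1}-1\Big)\ge\omega\Big(\prod_{j\in N_i}(1-t_j)^{-1/\omega}-1\Big).$$
As $|N_i|\le f$ and $t(N_i)\ge1$, we have $\prod_{j\in N_i}(1-t_j)\le(1-1/f)^f$. The right-hand side is thus at least $1/\beta$, which proves the claim.

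Consequently, the fractional covering optimum for the discounted costs $c_jq_j$ is at most $\sum_jc_jq_jz_j\le\beta c_{\rm LP}$. Choose a cover $T$ within the factor $\alpha$ of this optimum and apply Lemma 3. $\square$

**Proof of Corollary 1.** Use singleton chains and $D_j=\{j\}$ in the preceding proof. Since $\beta(f,f)=1-1/f$, we obtain a cover $T$ with
$$\sum_{j\in T}c_j(1-t_j)\le\alpha(1-1/f)c_{\rm LP}.$$
Extend $T$ to a spanning set at minimum cost. Because $t$ dominates a convex combination of bases, this adds at most $\sum_{j\notin T}c_jt_j$. The total is at most $(1+\alpha(1-1/f))c_{\rm LP}$.

For ideal $w$, take $\alpha=1$. In general, selecting the coordinates of value at least $1/f$ in an optimal fractional cover gives $\alpha=f$. $\square$

For Theorem 2, an *$N$-forest* is a complete forest with $N\ge2$ roots, at level $1$, in which every non-leaf has $N$ children. Its groups are the sets of siblings, including the set of roots, and each has quota $1$. Nodes on the same level have equal costs. The *surplus* of a set meeting all groups is its cost minus the cost of one node from each group.

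**Lemma 5.** *Suppose the nodes at each level $\ell\le d$ of an $N$-forest cost at least $\kappa(N-1)^{-\ell}$. If $J$ meets every group and every path from a root to level $d$, then its surplus is at least $\kappa$.*

**Proof.** Consider a group at level $\ell\le d$ such that $J$ meets all downward paths from this group to level $d$. We show by downward induction that the surplus in and below it is at least $\kappa(N-1)^{1-\ell}$.

Suppose $a\ge1$ of its nodes are selected. If $\ell=d$, then $a=N$. Otherwise, the induction hypothesis applies to the children of each unselected node. In both cases the surplus is at least
$$\big((a-1)+(N-a)\big)\kappa(N-1)^{-\ell}=\kappa(N-1)^{1-\ell}.\qquad\square$$

**Proof of Theorem 2.** Take $\omega$ disjoint $f$-forests of depth $d=f/\omega$, with cost $(f-1)^{-\ell}$ at level $\ell$. The rows of $w$ are the unions of one root-to-leaf path from each forest. This matrix has type $(\omega,f)$. It is built from single inputs by sums and products, so it is ideal. Apply Lemma 4.

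The constant vector $1/f$ is LP-feasible and meets every quota exactly. Hence
$$c_{\rm LP}=c_{\rm mat}=\omega\sum_{\ell=1}^d\frac{f^{\ell-1}}{(f-1)^{\ell}}=\frac1{\beta(\omega,f)}.$$
A cover must meet all root-to-leaf paths of some forest. By Lemma 5, $c^\star\ge c_{\rm LP}+1$, and Theorem 1 gives equality.

The column supports of one forest form a laminar family, that is, any two are nested or disjoint. The incidence matrix of a union of two laminar families is TU [15]. $\square$

**Remark 1.** For ideal $w$, the vector $z$ dominates a convex combination of covers. Sampling $T$ from it selects each input with total probability at most $(1+\beta)t_j$. Applied to the relaxation of $\mathcal P_2$, this gives expected cost at most $1+\beta$ times the optimum and expected cardinality at most $(1+\beta)k$.

### 5.3. Transposes of network matrices

Call $w$ a *path matrix* if the inputs are the arcs of an arbitrarily oriented tree and each $N_i$ is a directed path. These are the $0/1$ transposes of network matrices, and they are TU [15]. Their rows may need arbitrarily many chains, so Theorem 1 gives no uniform bound below $2$.

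**Theorem 3.** *If $w$ is a path matrix, one can sample in polynomial time a feasible selection of expected cost at most $1.968\,c_{\rm LP}$. The supremum of the integrality gap over path matrices is at least $1+1/(2\sqrt e-2)$.*

**Proof.** For the lower bound, take $\omega=2$ in Theorem 2 and let $f\to\infty$. Attach both forests to a new vertex and identify each input with the arc to its parent. Orienting one forest inward and the other outward exhibits a path matrix.

For the upper bound, give arc $j$ length $t_j$, and place marks on the tree by a Poisson process of rate $\lambda$. Let $P$ be the set of marked arcs. It contains each $j$ independently with probability $1-e^{-\lambda t_j}$, so $\mathbb E\,c(P)\le\lambda c_{\rm LP}$. We add a cheapest set that makes $P$ spanning, and a cheapest set that makes $P$ a cover.

*The matching condition.* Let $g(P)$ be the cost of a cheapest base $C$ of $\mathcal M/P$. Any base $S$ of $\mathcal M$ contains a base $S'$ of $\mathcal M/P$. By the bijective exchange property [15], there is a bijection $\pi:C\to S'$ such that each $C-j+\pi(j)$ is a base of $\mathcal M/P$. Thus $g(P)-g(P+\pi(j))\ge c_j$. Averaging over the bases that make up $b\le t$ yields
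$$\sum_jt_j\big(g(P)-g(P+j)\big)\ge g(P).$$
Therefore $\frac{d}{d\lambda}\mathbb E\,g(P)\le-\mathbb E\,g(P)$, and $\mathbb E\,g(P)\le e^{-\lambda}c_{\rm mat}$.

*The reachability condition.* Define a probability density on $[0,1]$ by
$$\phi(s)=\gamma e^{\lambda\min(s,1-s)},\qquad\gamma=\frac{\lambda}{2(e^{\lambda/2}-1)}.$$
Root the tree, draw a phase $s$ with density $\phi$ at the root, and propagate it outward as follows.

- Along the direction of an arc, $s$ increases at unit speed modulo $1$. At a mark it is replaced by $\min(s,1-s)$.
- Against the direction of an arc, $s$ decreases at unit speed modulo $1$. At a mark it is replaced by $\max(s,1-s)$.

The stationarity equations for the first rule are $\phi'(s)=\lambda\phi(1-s)$ on $(0,\frac12)$ and $\phi'(s)=-\lambda\phi(s)$ on $(\frac12,1)$, with continuity on the circle. Our $\phi$ satisfies them. By symmetry, it is also stationary for the second rule. The phase therefore wraps around at rate $\phi(0)=\gamma$ everywhere, and the arcs containing a wrap have expected cost at most $\gamma c_{\rm LP}$.

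Along an unmarked directed path, the phase increases at unit speed modulo $1$. Every row has length at least $1$, so it almost surely contains a mark or a wrap.

The total expected cost is thus at most $(\lambda+e^{-\lambda}+\gamma)c_{\rm LP}$. For $\lambda=1/4$, the coefficient is below $1.968$. $\square$

## 6. Optimality of the guarantees

### 6.1. Hardness results

The next two theorems apply to all polynomial-time algorithms, whether or not they use the LP.

**Theorem 4.** *For every $\varepsilon>0$, it is NP-hard to approximate $\mathcal P_1$ within $2-\varepsilon$, even if $w$ is ideal and all costs are $1$.*

**Theorem 5.** *Assume the Unique Games Conjecture. For every $f\ge2$ and $\varepsilon>0$, it is NP-hard to approximate $\mathcal P_1$ within $2-1/f-\varepsilon$, even if $w$ is ideal, has $f$ ones per row, and all costs are $1$. For $f=2$, the matrix can be taken TU.*

### 6.2. Analysis

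A *Label Cover* instance is a bipartite graph with edge set $E$ and no isolated vertices, left and right alphabets $\Sigma'$ and $\Sigma$, and maps $\pi_e:\Sigma'\to\Sigma$. A labeling satisfies $e$ if $\pi_e$ sends its left label to its right label. By the PCP and parallel repetition theorems [16], for each $\delta>0$ there are fixed alphabets for which the following two cases are NP-hard to distinguish: some labeling satisfies all edges, or none satisfies more than a $\delta$ fraction.

**Proof of Theorem 4.** Fix an integer $L\ge2/\varepsilon$, and put $\delta=1/(2L^2)$ and $\eta=2^{-2L-1}$. Choose $d$ with $(1-\eta)^d\le\varepsilon/2$.

*The gadget.* Let $Z=E\times\{0,1\}^{\Sigma}$. For a left vertex $u$ and a right vertex $v$, define
$$S_{u,a}=\{(e,\xi):u\in e,\ \xi(\pi_e(a))=0\},\qquad S_{v,a}=\{(e,\xi):v\in e,\ \xi(a)=1\}.$$
Every labeling selects one set per vertex, and these sets have total size $|Z|$. If it satisfies all edges, they partition $Z$.

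In the second case of Label Cover, consider at most $L$ labelings. On at least half of the edges, their projected left labels are disjoint from their right labels. Otherwise, choosing one of these labelings at random for each vertex would satisfy more than a $\delta$ fraction in expectation. On such an edge $e$, fixing at most $2L$ bits of $\xi$ puts $(e,\xi)$ outside all selected sets. Hence

$$\text{any collection of at most $L$ labelings misses at least $\eta|Z|$ elements of $Z$.}\tag{3}$$

*The system.* Let $w^{(0)}=[1]$. Construct $w^{(l+1)}$ in three steps:

1. For each pair $(v,a)$, take the sum of fresh copies of $w^{(l)}$, one for each $z\in S_{v,a}$.
2. For each vertex $v$, take the product of these sums over its labels $a$.
3. Take the sum over all vertices.

By Lemma 2, $w=w^{(d)}$ is ideal. Its size is polynomial, since $d$ and the number of factors in each product are constants.

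The inputs are the sequences $((v_l,a_l,z_l))_{l=1}^d$ with $z_l\in S_{v_l,a_l}$. Group them according to $(z_1,\dots,z_d)\in Z^d$. Every element of $Z$ lies in some $S_{v,a}$, so no group is empty. Give each group quota $1$ and apply Lemma 4.

A minimal cover has the following description. Call the empty sequence *active*. At each active sequence of length less than $d$, choose a labeling. Activate the extensions $(v,a,z)$ in which $a$ is the chosen label of $v$ and $z\in S_{v,a}$. The cover consists of the active sequences of length $d$, so it has exactly $|Z|^d$ elements.

*Completeness.* If a labeling satisfies all edges, use it at every active sequence. The cover meets each group exactly once, so $c^\star=|Z|^d$.

*Soundness.* In the second case, let $J$ be feasible and let $T\subseteq J$ be a minimal cover. Draw $z_1,\dots,z_d$ independently and uniformly from $Z$. Let $X_l$ count the active sequences of length $l$ whose third components are $z_1,\dots,z_l$.

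Then $X_0=1$. Moreover, $(X_l)$ is a nonnegative martingale, because the sets selected by each labeling have total size $|Z|$. The maximal inequality gives $\Pr[\max_lX_l>L]\le1/L$. By (3), whenever $1\le X_l\le L$, the next value is $0$ with conditional probability at least $\eta$. Therefore
$$\Pr[X_d>0]\le1/L+(1-\eta)^d\le\varepsilon.$$
Thus $T$ misses at least $(1-\varepsilon)|Z|^d$ groups. Each contains an element of $J\setminus T$, so $|J|\ge(2-\varepsilon)|Z|^d$. $\square$

Theorem 5 uses two published facts.

**(F1)** ([12]; see also [13].) The Unique Games Conjecture is equivalent to the following statement. For every $\zeta>0$ there is $M$ such that, for biregular Label Cover instances with left side $W$, both alphabets $[M]$ and bijective maps, these cases are NP-hard to distinguish:

- some labeling satisfies all edges incident to a set $W'\subseteq W$ with $|W'|\ge(1-\zeta)|W|$;
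- no labeling satisfies more than a $\zeta$ fraction of the edges.

**(F2)** ([17].) Fix a symmetric, irreducible, aperiodic Markov chain on a finite set $\Omega$, and $\delta>0$. There is a constant $h$, independent of $M$, with the following property. Each $F\subseteq\Omega^M$ has a list of at most $h$ coordinates, namely those of large low-degree influence. If $F$ and $F'$ have density at least $\delta$ and the product chain has no transition from $F$ to $F'$, then their lists intersect. The lists commute with permutations of the coordinates.

**Proof of Theorem 5.** Let $\Omega$ consist of $f$ classes of $K$ symbols each and an extra symbol $\diamond$, and put $q=fK+1$. Two symbols are *compatible* if they are in the same class or one of them is $\diamond$. Consider the chain that moves to each different compatible symbol with probability $1/q$, and otherwise stays. It satisfies the hypotheses of (F2).

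*The system.* Given an instance from (F1), the inputs are the triples $(u,a,i)\in W\times\Omega^M\times[f]$. Those with fixed $(u,i)$ form a group with quota $Kq^{M-1}$.

Let $e$ and $e'$ be edges, possibly equal, from $u$ and $u'$ to a common right vertex. Draw an arc $(u,a,i)\to(u',a',i+1)$ if $a_{\pi_e^{-1}(l)}$ and $a'_{\pi_{e'}^{-1}(l)}$ are compatible for every $l$. The rows of $w$ are the vertex sets of the paths from layer $1$ to layer $f$. Apply Lemma 4.

By the max-flow min-cut theorem with vertex capacities, $w$ is ideal. For $f=2$, it is the edge–vertex incidence matrix of a bipartite graph, hence TU.

*Completeness.* Select all inputs with $u\notin W'$. For $u\in W'$ with label $l$, select $(u,a,i)$ if $a_l$ is $\diamond$ or lies in class $i$. All quotas are met.

Along a path of unselected inputs, the symbols $a_l$ would all lie in one class $i$. Its $i$th input would then be selected, a contradiction. Hence
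$$\frac{c^\star}{|W|q^M}\le\frac{f(K+1)}q+f\zeta.\tag{4}$$

*Soundness.* Let $J$ be feasible. In group $(u,i)$, let $F_{u,i}$ consist of the inputs reached from layer $1$ by a path disjoint from $J$. Let $F'_{u,i}$ consist of the other inputs outside $J$. Then $F'_{u,1}$ and $F_{u,f}$ are empty, and there is no arc from $F_{u,i}$ to $F'_{u',i+1}$.

Give $u$ the union of the lists of these $2f$ sets, which has size at most $H=2fh$. Draw a random walk $u_1,\dots,u_f$, starting uniformly in $W$ and passing through a random right neighbor at each step. Every $u_i$ is uniform.

At each step, the two projected lists intersect with probability at most $H^2\zeta$. Indeed, label each left vertex randomly from its list, and each right vertex randomly from the projected list of a random neighbor. In expectation, this satisfies a fraction of the edges that is at least the intersection probability divided by $H^2$.

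Suppose no step has intersecting lists. Take the first $i$ for which $F_{u_i,i}$ has density below $\delta$. Then $F'_{u_i,i}$ also has density below $\delta$, either because $i=1$ or by (F2). So $J$ has density at least $1-2\delta$ in this group. It has density at least $K/q$ in each of the other $f-1$ groups along the walk. Averaging gives
$$\frac{|J|}{|W|q^M}\ge(1-fH^2\zeta)\Big(1-2\delta+\frac{(f-1)K}q\Big).\tag{5}$$
Choose $K$ large, $\delta$ small, and then $\zeta$ small. The right-hand sides of (4) and (5) approach $1$ and $2-1/f$. $\square$

**Remark 2.** Both reductions have unit costs. The same lower bounds therefore apply to the factor by which an algorithm for $\mathcal P_2$ must be allowed to exceed $k$.

## 7. Switched system case

By the criterion of [18], as used in [6], problem $\mathcal P_4$ again asks for a spanning cover. The source-SCCs are those of the union of the state digraphs, the incidence matrix is $w=[w^1,\dots,w^p]$, and matchings are taken in $[A_1,\dots,A_p,B_1,\dots,B_p]$. The LP and all upper bounds above carry over with the same proofs.

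Call a mode *hierarchical* if the column supports of its matrix $w^k$ form a laminar family. For $p\ge3$, the joint matrix of hierarchical modes need not be ideal.

**Theorem 6.** *Over systems with $p$ hierarchical modes, the supremum of the integrality gap of the LP-relaxation of $\mathcal P_4$ is*
$$\frac e{e-1}\quad(p=1),\qquad1+\frac1{2(\sqrt e-1)}\quad(p=2),\qquad1+\frac1{e^{\theta}-1}\quad(p\ge3),$$
*where $\theta>0$ solves $\theta/(1-e^{-\theta})=1+1/p$.*

**Proof.** Each row meets each mode in a chain. For $p\le2$, the matrix $w$ is TU, so Theorem 1 and (2) give the upper bound. For the lower bound, use Theorem 2 with $\omega=p$ and $f\to\infty$. Assign the $k$th forest to mode $k$, and put $A_1=A$ and $A_k=0$ for $k>1$.

Now let $p\ge3$ and $\gamma=1/(e^\theta-1)$.

*Upper bound.* The density $\gamma e^s$ on $[0,\theta]$ has mean $\mu=\theta/(1-e^{-\theta})-1=1/p$. Wang and Wang [19] proved that a monotone density on $[0,\theta]$ with
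$$\theta/p\le\mu\le\theta-\theta/p$$
is the common marginal of $p$ random variables with constant sum. Here $\theta/2\le\mu\le\theta/2+\theta^2/12$, so $\theta\le2/3$ and the condition holds. We obtain positive thresholds $s_1,\dots,s_p$ with this density and sum $1$.

Order the inputs of each mode as in the proof of Theorem 1. Let $D_j$ consist of $j$ and the inputs above it in its own mode. Give $j$ the length $\ell_j=-\ln(1-t_j)\ge t_j$, and let $a_j$ be the total length of $D_j\setminus\{j\}$. Inputs with a zero column are ignored. Put an input $j$ of mode $k$ in $T$ if $a_j<s_k\le a_j+\ell_j$.

The chain in which a row meets a mode is closed upward, so its intervals are consecutive and start at $0$. The $p$ chains of a row have total length at least $1$. Hence the chain in some mode $k$ has length at least $s_k$, and $T$ is a cover. If $q_j>0$, then
$$q_j\Pr[j\in T]\le e^{-a_j-\ell_j}\,\gamma e^{a_j}(e^{\ell_j}-1)=\gamma t_j.$$
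The same bound is trivial if $q_j=0$. Lemma 3 now gives a gap of at most $1+\gamma$.

*Lower bound.* Give each mode an $N$-forest of depth $N$. A node at level $\ell$ costs
$$(N-1)^{-\ell}\max\{\theta-\ell/N,0\}.$$
A row is a union of one path from each forest, either empty or starting at a root, with $N$ nodes in total. All modes are hierarchical. Realize the system by Lemma 4 as above.

The constant vector $1/N$ is LP-feasible and meets every quota exactly. Thus, as $N\to\infty$,
$$c_{\rm LP}=c_{\rm mat}\longrightarrow p\int_0^\theta e^s(\theta-s)\,ds=p(e^\theta-1-\theta).$$

Let $J$ be feasible, and let $d_k$ be the largest number of nodes on a path of forest $k$ that starts at a root and avoids $J$. Since $J$ is a cover, $\sum_kd_k\le N-1$. Lemma 5, applied with depth $d_k+1$, gives a surplus of at least $\theta-(d_k+1)/N$ in forest $k$. The total surplus is at least $p\theta-1-p/N$.

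Finally, the equation for $\theta$ gives
$$\frac{p\theta-1}{p(e^\theta-1-\theta)}=\gamma.\qquad\square$$

**Remark 3.** The worst-case gap is about $2.20$ for $p=3$, and equals $p/2+2/3+o(1)$ as $p\to\infty$.

## 8. Illustrative examples

**Example 1.** Take four unit-cost inputs $000$, $011$, $101$ and $110$. The four rows of $w$ are obtained by fixing the first bit or the second bit. Two groups with quota $1$ are obtained by fixing the third bit. The constant vector $1/2$ gives $c_{\rm LP}=2$. Any two inputs agree in some bit, so $c^\star=3$.

The rows of $w$, together with the all-ones row, form a union of two laminar families. Hence $w$ remains TU when that row is appended, which is the first definition of restricted TU in [6]. Replacing the four triples by an instance of three-dimensional matching shows that $\mathcal P_1$ is NP-hard under this definition.

The exactness proof in [6] uses the second definition, which requires every set of rows to have a signed sum with entries in $\{0,1\}$. Two intersecting, incomparable rows violate it. That condition is therefore strictly stronger.

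**Example 2.** Take unit-cost inputs $0,1,\dots,N$ with $N\ge2$, rows $\{0,j\}$ for $j\in[N]$, and one group $[N]$ with quota $1$. The unique optimal $t$ has $t_0=1-1/N$ and $t_j=1/N$ otherwise.

The rounding rule of [6] selects the support of $t$ and pays $N+1$, although $f=2$ and $c^\star=2$. Thus that rule has no guarantee in terms of $f$ without the perfect matching assumption. For $N\ge3$, the algorithm of Corollary 1 chooses $T=\{0\}$ and returns an optimal selection.

## 9. Conclusions

An exact LP for reachability yields a $2$-approximation for constrained input selection, and nothing better in general unless P = NP. With at most $f$ inputs per source-SCC, the factor becomes $2-1/f$, which is optimal under the Unique Games Conjecture. Nested inputs improve the LP guarantee by an amount that we determined exactly for hierarchical switched systems. It remains open whether the gap is bounded away from $2$ for all TU incidence matrices, and whether its supremum is $1+1/(2\sqrt e-2)$.
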